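\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill\rule{5pt}{5pt}\par\medskip}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\row}{\operatorname{row}}

\begin{document}
\title{Optimal Strong Convexity of the Dominant Eigenvalue of an Essentially Nonnegative Tensor}
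\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The dominant eigenvalue of an essentially nonnegative tensor of order $m$ and dimension $n$ is known to be convex in the diagonal entries. In this paper, convexity is sharpened to strong convexity modulo multiples of the unit tensor. Suppose that the off-diagonal entries of size at least $a>0$ form a weakly irreducible pattern, and that the dominant eigenvalue exceeds no diagonal entry by more than $\Delta$. If $m\ge3$, the second derivative in any diagonal direction of oscillation one is at least
$$\frac{m-1}{mN}\,\frac{a^N}{\Delta^{N+1}},\qquad N=1+(m-1)+\cdots+(m-1)^{n-1}.$$
If the pattern is irreducible, it is at least $a^{2n-2}/(2n\Delta^{2n-1})$ for every $m\ge2$. In both bounds the constant and the exponent are best possible. For symmetric tensors with a weakly irreducible pattern, the best exponent is $m(n-1)$. Without any irreducibility, the dominant eigenvalue is jointly convex in the diagonal entries and the $N$th roots of the off-diagonal entries of one row, and $N$ cannot be lowered. Finally, an error bound of optimal order is obtained for the perturbation used to calculate the dominant eigenvalue.
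\vspace{2mm}

{\bf Key words.} Essentially nonnegative tensor, dominant eigenvalue, strong convexity, weak irreducibility, perturbation bound.

{\bf AMS subject classifications.} 15A18, 15A42, 15A69, 15B48

\section{Introduction}

Higher-order Markov chains, hypergraphs and homogeneous polynomial systems are all described by tensors. A real tensor of order $m$ and dimension $n$ is an array
$$\cA=(A_{i_1\cdots i_m}),\qquad 1\le i_1,\ldots,i_m\le n,$$
so that matrices are the tensors of order two. The entries $A_{i\cdots i}$ are called diagonal. We use the following notion of eigenvalue, which goes back to Qi \cite{Qi} and Lim \cite{Lim}.

\begin{Definition}
A complex number $\lambda$ is an eigenvalue of $\cA$, with eigenvector $x\in\mathbb{C}^n\setminus\{0\}$, if
$$(\cA x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad 1\le i\le n.$$
\end{Definition}

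The Perron--Frobenius theorem was extended to irreducible nonnegative tensors by Chang, Pearson and Zhang \cite{CPZ}, and to the larger class of weakly irreducible ones by Friedland, Gaubert and Han \cite{FGH}. A tensor is \emph{essentially nonnegative} if it has no negative entry off the diagonal. Such a tensor has a real eigenvalue $\lambda(\cA)$ of maximal real part, its \emph{dominant eigenvalue} \cite{ZQL}. For a nonnegative tensor this is the spectral radius.

For matrices, Cohen \cite{Cohen} proved that $\lambda(\cA)$ is convex in the diagonal entries, and Kingman \cite{Kingman} proved that the spectral radius is log convex when the entries are. Conditions for strict convexity were found by Friedland \cite{Friedland}, Nussbaum \cite{Nussbaum} and Altenberg \cite{Altenberg}, and a formula for the second derivatives by Deutsch and Neumann \cite{DN}. Zhang, Qi and Luo \cite{ZQL} carried the theorems of Cohen and Kingman over to tensors. Their convexity theorem \cite[Theorem 3.1 and Corollary 3.1]{ZQL} says that, for diagonal tensors $\cC,\cD$ and $0<t<1$, the gap
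\begin{equation}\label{gap}
\Gamma_t:=t\lambda(\cA+\cC)+(1-t)\lambda(\cA+\cD)-\lambda(\cA+t\cC+(1-t)\cD)
\end{equation}
is nonnegative, and that for irreducible $\cA$ it vanishes only when $\cD-\cC$ is a multiple of the unit tensor $\cI$. Later, Friedland and Gaubert \cite{FG} treated log convexity for weakly irreducible tensors, and extended to tensors the Friedland--Karlin inequality \cite{FK} and the Donsker--Varadhan formula. These results do not say how small a nonzero gap can be in terms of the entries of the tensor. We answer that question.

Let $\omega$ be the difference between the largest and the smallest diagonal entry of $\cD-\cC$. Let $\Delta$ be the largest amount by which the dominant eigenvalue exceeds a diagonal entry, in $\cA+\cC$ or in $\cA+\cD$. Let $Z_a$ be the set of off-diagonal positions at which the entry of $\cA$ is at least $a>0$, and put $N=1+(m-1)+\cdots+(m-1)^{n-1}$. We prove that
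$$\Gamma_t\ \ge\ c\,t(1-t)\left(\frac a\Delta\right)^{E}\frac{\omega^2}{\Delta}$$
in the following cases.
\begin{center}
\begin{tabular}{lcc}
\hline
Assumption & $E$ & $c$\\
\hline
$Z_a$ irreducible & $2(n-1)$ & $1/(4n)$\\
$Z_a$ weakly irreducible, $m\ge3$ & $N$ & $(m-1)/(2mN)$\\
$Z_a$ weakly irreducible, $\cA$ symmetric & $m(n-1)$ & $1/(4n)$\\
\hline
\end{tabular}
\end{center}
For every admissible $m$ and $n$, all three exponents and the first two constants are best possible. Thus, under the hypothesis of \cite{ZQL}, the optimal bound does not depend on the order, while under weak irreducibility and for $m\ge3$ the exponent grows exponentially with the dimension. To our knowledge these optimal bounds are new also for matrices.

The number $N$ also tells how far convexity extends beyond the diagonal. Boche and Sta\'nczak \cite{BS} showed that log convexity of the entry functions is necessary if the Perron root is to be convex for all irreducible nonnegative matrices. We show that, for fixed $m$ and $n$, convexity of the $N$th roots of the off-diagonal entries is enough, provided that the diagonal entries are convex and that off-diagonal entries in different rows never move in opposite directions. Again $N$ is optimal.

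Section 2 collects known facts, introduces the cycles of a tensor, and estimates the derivatives of the dominant eigenvalue. Section 3 contains the strong convexity theorem, its optimality, and the equality case for arbitrary essentially nonnegative tensors. Off-diagonal entries are treated in Section 4. In Section 5 we bound the perturbation error in the algorithm of \cite{ZQL}, and Section 6 concludes the paper.

\section{Preliminaries and cycles of a tensor}

Throughout, $m\ge2$, $n\ge2$ and $k=m-1$. We put $N_0=0$ and $N_\ell=1+k+\cdots+k^{\ell-1}$, so that $N=N_n=1+kN_{n-1}$. The identity $N_{p+q}=N_p+k^pN_q$ gives
\begin{equation}\label{super}
N_p+N_q\le N_{p+q},\qquad N_p+N_q\le N_{p+q-1}+1\qquad(p,q\ge1).
\end{equation}

A \emph{position} is a tuple $e=(i,i_2,\ldots,i_m)$, and $\row(e)=i$ is its \emph{row}. Let $\alpha_e(j)$ be the number of occurrences of $j$ among $i_2,\ldots,i_m$. Define $v_e\in\mathbb{Z}^n$ by $v_e(j)=\alpha_e(j)$ for $j\ne i$ and $v_e(i)=\alpha_e(i)-k$. The coordinates of $v_e$ add up to zero. For a positive vector $x$ we write $x^v=\prod_jx_j^{v(j)}$, so that
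$$\frac{(\cA x^{m-1})_i}{x_i^{m-1}}=\sum_{\row(e)=i}A_ex^{v_e}.$$

A \emph{pattern} is a set $Z$ of off-diagonal positions. In its digraph, a position $e\in Z$ produces the arcs $\row(e)\to j$ for all $j\ne\row(e)$ with $\alpha_e(j)>0$. The pattern is \emph{weakly irreducible} if this digraph is strongly connected on $\{1,\ldots,n\}$. It is \emph{irreducible} if, for each nonempty proper subset $I$ of the indices, it contains a position $(i,i_2,\ldots,i_m)$ with $i\in I$ and $i_2,\ldots,i_m\notin I$. The second property implies the first, and they coincide for $m=2$. The \emph{support} of $\cA$ is the pattern of its nonzero off-diagonal entries, and $\cA$ is (weakly) irreducible if its support is. The principal subtensor with all indices in $I$ is denoted by $\cA[I]$.

For nonnegative tensors the following facts are in \cite{FGH} and \cite[Proposition 2 and Theorem 3]{FG}. Adding a multiple of $\cI$ gives the essentially nonnegative case.

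\begin{Theorem}\label{PF}
The dominant eigenvalue is continuous on the set of essentially nonnegative tensors, and
\begin{equation}\label{CW}
\lambda(\cA)=\inf_{y>0}\max_i\frac{(\cA y^{m-1})_i}{y_i^{m-1}}.
\end{equation}
If $\cA$ is weakly irreducible, then $\lambda(\cA)$ has a positive eigenvector, unique up to scaling.
\end{Theorem}

By (\ref{CW}), $\lambda$ is nondecreasing in each entry, $\lambda(\cA[I])\le\lambda(\cA)$, and an eigenvalue with a positive eigenvector is the dominant one. The next lemma is also known; see Hu, Huang and Qi \cite{HHQ}.

\begin{Lemma}\label{split}
Let $\cA$ be essentially nonnegative. If no arc of its support leaves a nonempty proper subset $K$, then $\lambda(\cA)=\max\{\lambda(\cA[K]),\lambda(\cA[K^c])\}$. Moreover, there is always a nonempty set $I$ such that $\lambda(\cA[I])=\lambda(\cA)$ and either $|I|=1$ or $\cA[I]$ is weakly irreducible.
\end{Lemma}
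\begin{proof}
In (\ref{CW}), multiply the coordinates of $y$ in $K$ by $\eta$ and let $\eta\downarrow0$. The ratios with $i\in K$ are those of $\cA[K]$, and the others tend to those of $\cA[K^c]$. This proves the first assertion. For the second, take $I$ minimal with $\lambda(\cA[I])=\lambda(\cA)$ and apply the first assertion to $\cA[I]$.
\end{proof}

Let $\cA$ be essentially nonnegative and weakly irreducible, with positive eigenvector $x$. For $e$ in the support put $q_e=A_ex^{v_e}$. Sums involving $q_e$ always run over the support. The eigenvalue equation reads
\begin{equation}\label{delta}
\delta_i:=\lambda(\cA)-A_{i\cdots i}=\sum_{\row(e)=i}q_e>0.
\end{equation}
The matrix $Q$ with entries $Q_{ij}=\sum_{\row(e)=i}q_ev_e(j)$ is irreducible, is nonnegative off the diagonal, and has zero row sums. Hence its kernel consists of the constant vectors, and there is a unique positive probability vector $\pi$ with $\pi^TQ=0$. We call the $\pi_i$ the \emph{Perron weights} of $\cA$. They satisfy
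\begin{equation}\label{balance}
\sum_e\pi_{\row(e)}q_ev_e=0,\quad\mbox{that is,}\quad\sum_e\pi_{\row(e)}q_e\alpha_e(j)=k\pi_j\delta_j\quad\mbox{for all }j.
\end{equation}
If $\cA$ is symmetric, then
\begin{equation}\label{symweights}
\pi_i=x_i^m\Big/\sum_jx_j^m.
\end{equation}
Indeed, $x_{\row(e)}^mq_e$ is then invariant under permutations of $e$, and the vectors $v_e$ add up to zero over the permutations of a position.

Smoothness of $\lambda$ and its first derivative are in \cite[Theorem 4]{FG}. We also need the second derivative. The bound (\ref{hess}) below can be viewed as a second-order form of the Friedland--Karlin inequality.

\begin{Lemma}\label{deriv}
Let $\cA(\theta)$ be a smooth family of essentially nonnegative tensors with a fixed weakly irreducible support. Then $\lambda=\lambda(\cA(\theta))$ and $u=(\log x_i)_i$, normalized by $u_1=0$, are smooth. With $b_e=(\log A_e)'$ and $\xi_e=b_e+v_e\cdot u'$, we have
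\begin{equation}\label{second}
\lambda''=\sum_i\pi_iA''_{i\cdots i}+\sum_e\pi_{\row(e)}q_e\,(\xi_e^2+b_e').
\end{equation}
If only the diagonal entries vary, with constant derivatives $f_i$, then $\lambda'=\sum_i\pi_if_i$ and
\begin{equation}\label{hess}
\lambda''\ge\sum_i\frac{\pi_i(f_i-\lambda')^2}{\delta_i}.
\end{equation}
Equality holds in (\ref{hess}) when the support has exactly one position in each row.
\end{Lemma}
\begin{proof}
The pair $(u,\lambda)$ solves the equations $A_{i\cdots i}+\sum_{\row(e)=i}A_e\exp(v_e\cdot u)=\lambda$. Their linearization in $(u,\lambda)$ is $(h,\beta)\mapsto Qh-\beta\mathbf{1}$, where $h_1=0$. If this vanishes, multiplication by $\pi^T$ gives $\beta=0$, and then $h=0$. The implicit function theorem gives a smooth local solution. Its eigenvector is positive, so its eigenvalue is the dominant one.

Since $q_e'=q_e\xi_e$, differentiation of (\ref{delta}) gives
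$$\lambda'=A'_{i\cdots i}+\sum_{\row(e)=i}q_e\xi_e,\qquad
\lambda''=A''_{i\cdots i}+\sum_{\row(e)=i}q_e(\xi_e^2+b_e'+v_e\cdot u'').$$
Multiply by $\pi_i$, sum over $i$, and use (\ref{balance}). This yields (\ref{second}) and, when all $b_e$ vanish, the formula for $\lambda'$. In the latter case the Cauchy--Schwarz inequality gives
$$(\lambda'-f_i)^2\le\delta_i\sum_{\row(e)=i}q_e\xi_e^2,$$
with equality if the sum has one term. Hence (\ref{hess}) follows from (\ref{second}).
\end{proof}

It remains to bound the Perron weights from below. For this we use cycles.

\begin{Definition}
A nonempty pattern $\gamma$ is a \emph{cycle} if its positions lie in distinct rows, every index occurring in them belongs to the set $V(\gamma)$ of these rows, and the digraph of $\gamma$ is strongly connected on $V(\gamma)$.
\end{Definition}

For a cycle $\gamma$, the numbers $\alpha_e(j)/k$, with $e\in\gamma$ and $j\in V(\gamma)$, form an irreducible stochastic matrix. Its stationary distribution is a positive probability vector $\mu_\gamma$ on $\gamma$ with
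\begin{equation}\label{mu}
\sum_{e\in\gamma}\mu_\gamma(e)v_e=0.
\end{equation}
We extend $\mu_\gamma$ by zero outside $\gamma$. For $m=2$, $\gamma$ is a simple directed cycle and $\mu_\gamma$ is uniform. Balanced weights of this kind appear as occupation measures and weighted cycles in \cite{FG}. Part (b) of the next lemma is the usual decomposition of a circulation, and a similar decomposition into circuits is used in \cite{MCW}.

We shall use the following observation several times. If the non-root vertices of a rooted forest are listed by increasing depth, then the $l$th of them has depth at most $l$.

\begin{Lemma}\label{cycles}
\begin{itemize}
\item[(a)] If a cycle $\gamma$ has $\ell$ positions, then $\mu_\gamma(e)\ge1/N_\ell$ for all $e\in\gamma$.
\item[(b)] A nonnegative vector $J$ on the off-diagonal positions with $\sum_eJ_ev_e=0$ is a nonnegative combination of vectors $\mu_\gamma$ with $\gamma\subset\{e:J_e>0\}$.
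\item[(c)] Every position of a weakly irreducible pattern $Z$ lies in a cycle contained in $Z$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) If $g\in\gamma$ produces an arc into the row of $g'\in\gamma$, then $\mu_\gamma(g)\le k\mu_\gamma(g')$ by (\ref{mu}). Take a spanning tree of $V(\gamma)$ directed towards $\row(e)$. A position whose row has depth $d$ has weight at most $k^d\mu_\gamma(e)$. Summing gives $1\le N_\ell\,\mu_\gamma(e)$.

(b) Suppose $J\ne0$, and let $S$ be the set of rows that contain a position with $J_e>0$. Since $\sum_eJ_e\alpha_e(j)=k\sum_{\row(e)=j}J_e$, every index occurring in such a position lies in $S$. Choose one such position in each row of $S$. A strong component of the resulting digraph on $S$ with no outgoing arc gives a cycle $\gamma$. Subtract from $J$ the largest multiple of $\mu_\gamma$ that keeps it nonnegative. This reduces the number of positive coordinates, and induction applies.

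(c) Apply (b) to $J_e=\pi_{\row(e)}q_e$ for any essentially nonnegative tensor with support $Z$.
\end{proof}

\begin{Example}\label{star}\rm
Let $\gamma^*$ consist of $e_i=(i,i+1,1,\ldots,1)$ for $1\le i<n$ and $e_n=(n,1,\ldots,1)$. This is a cycle. An index $j\ge2$ occurs after the first place only in $e_{j-1}$, and only once, so
$$\mu_{\gamma^*}(e_i)=k^{n-i}/N.$$
Let $\cT$ have entries $1$ on $\gamma^*$ and $0$ elsewhere. Its positive eigenvector is $\mathbf{1}$, and $\lambda(\cT)=1$, $\delta_i=1$, $\pi_i=k^{n-i}/N$. For any essentially nonnegative $\cA$ with support $\gamma^*$ we have $\delta_i=q_{e_i}$, and (\ref{mu}) gives
\begin{equation}\label{product}
\prod_{i=1}^n\bigl(\lambda(\cA)-A_{i\cdots i}\bigr)^{k^{n-i}}=\prod_{i=1}^nA_{e_i}^{\,k^{n-i}}.
\end{equation}
\end{Example}

The optimal exponent comes from the next lemma. It says that for $m\ge3$ a passage through many cycles obeys the same bound as a passage through one cycle of full length.

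\begin{Lemma}\label{paths}
Let $m\ge3$, let $Z$ be weakly irreducible, and let $0<\kappa\le1$. Suppose that $0<p_e\le1$ for $e\in Z$ and that $\prod_{e\in\gamma}p_e^{\mu_\gamma(e)}\ge\kappa$ for all cycles $\gamma\subset Z$. Give each arc the largest weight $p_e$ of a position of $Z$ that produces it. Then for any indices $\sigma\ne\tau$ there is a directed path from $\sigma$ to $\tau$ whose weights have product at least $\kappa^N$.
\end{Lemma}
\begin{proof}
If $\gamma\subset Z$ is a cycle with $\ell$ positions, Lemma \ref{cycles}(a) gives
$$\prod_{e\in\gamma}p_e\ge\prod_{e\in\gamma}p_e^{N_\ell\mu_\gamma(e)}\ge\kappa^{N_\ell}.$$
The arcs of a simple path in the digraph of $\gamma$ are produced by distinct positions. So any index of $V(\gamma)$ is joined to any other by a path with product at least $\kappa^{N_\ell}$.

By Lemma \ref{cycles}(c), both ends of any arc lie in a common set $V(\gamma)$ with $\gamma\subset Z$. Hence there are cycles $\gamma_1,\ldots,\gamma_r\subset Z$ whose sets $V_j=V(\gamma_j)$ satisfy
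$$\sigma\in V_1,\qquad\tau\in V_r,\qquad V_j\cap V_{j+1}\ne\emptyset\quad(1\le j<r).$$
Choose $r$ minimal. Concatenating paths gives a walk from $\sigma$ to $\tau$ with product at least $\kappa^L$, where $L=\sum_jN_{|V_j|}$. Removing closed subwalks does not decrease the product, so it suffices to show that $L\le N$.

This is clear for $r=1$. Let $r\ge2$. By minimality, $V_i\cap V_j=\emptyset$ when $|i-j|\ge2$, the index $\sigma$ lies only in $V_1$, and $\tau$ lies only in $V_r$. The sets with even subscript are disjoint and miss $\sigma$, so by (\ref{super}) they contribute at most $N_{n-1}$ to $L$. If $r$ is even, the sets with odd subscript are disjoint and miss $\tau$, so they too contribute at most $N_{n-1}$. If $r$ is odd, there are at least two of them, and the two inequalities in (\ref{super}) bound their contribution by $N_{n-1}+1$. Since $k\ge2$, we obtain
$$L\le2N_{n-1}+1\le kN_{n-1}+1=N.$$
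This proves the lemma.
\end{proof}

\begin{Lemma}\label{weights}
Let $\cA$ be essentially nonnegative, let $a>0$, and suppose that the pattern $Z_a$ of off-diagonal positions with $A_e\ge a$ is weakly irreducible. Suppose that $\delta_i\le\Delta$ for all $i$, and put $\kappa=a/\Delta$. Then $\kappa\le1$, and the following hold for all indices $\sigma\ne\tau$.
\begin{itemize}
\item[(a)] If $Z_a$ is irreducible, then $\ \pi_\sigma^{-1}+\pi_\tau^{-1}\le2n\,\kappa^{-2(n-1)}$.
\item[(b)] If $m\ge3$, then $\ \pi_\sigma^{-1}+\pi_\tau^{-1}\le\dfrac{mN}{m-1}\,\kappa^{-N}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $p_e=q_e/\Delta$. By (\ref{delta}) and (\ref{balance}),
\begin{equation}\label{pe}
\kappa x^{v_e}\le p_e\le1\quad(e\in Z_a),\qquad
\pi_j\ge\frac1k\sum_{e\in Z_a}\pi_{\row(e)}p_e\alpha_e(j).
\end{equation}
By (\ref{mu}), every cycle $\gamma\subset Z_a$ satisfies $\prod_{e\in\gamma}p_e^{\mu_\gamma(e)}\ge\kappa$. As such a cycle exists, $\kappa\le1$.

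(a) Starting from any index $j_1$, irreducibility lets us list the indices as $j_1,\ldots,j_n$ and choose $g_2,\ldots,g_n\in Z_a$ so that $\row(g_l)=j_l$ and $\alpha_{g_l}$ is supported on $\{j_1,\ldots,j_{l-1}\}$. To find $g_l$, apply the definition to the set of indices not yet listed.

First take $j_1=\sigma$. Then (\ref{pe}) gives $x_{j_l}^k\ge\kappa\min_{s<l}x_{j_s}^k$, and hence
\begin{equation}\label{ratio}
x_\tau^k\ge\kappa^{n-1}x_\sigma^k.
\end{equation}
Now take a new list with $j_1=\tau$, and let $\sigma=j_r$. Define recursively
$$h_\tau=1,\qquad h_{j_l}=\frac{p_{g_l}}k\sum_j\alpha_{g_l}(j)h_j\quad(l\ge2).$$
By (\ref{pe}) and the arithmetic-geometric mean inequality,
$$h_{j_l}x_{j_l}^k\ge\kappa\prod_{s<l}\bigl(h_{j_s}x_{j_s}^k\bigr)^{\alpha_{g_l}(j_s)/k}\ge\kappa\min_{s<l}h_{j_s}x_{j_s}^k.$$
Thus $h_\sigma x_\sigma^k\ge\kappa^{n-1}x_\tau^k$, and (\ref{ratio}) gives $h_\sigma\ge\kappa^{2(n-1)}$. In the last inequality of (\ref{pe}), keep only the positions $g_2,\ldots,g_r$, multiply by $h_j$, and sum over $j=j_1,\ldots,j_{r-1}$. This gives
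$$\sum_{l=1}^{r-1}\pi_{j_l}h_{j_l}\ge\sum_{l=2}^r\pi_{j_l}h_{j_l}.$$
Therefore $\pi_\tau\ge h_\sigma\pi_\sigma\ge\kappa^{2(n-1)}\pi_\sigma$. Summing over all $\sigma$ yields $\pi_\tau^{-1}\le n\kappa^{-2(n-1)}$ for every $\tau$, which proves (a).

(b) Weight the arcs of $Z_a$ as in Lemma \ref{paths}. By (\ref{pe}), an arc $i\to j$ of weight $p$ satisfies $\pi_i\le k\pi_j/p$. Given a nonempty set of roots, take a forest of shortest paths directed towards that set, with respect to the nonnegative lengths $-\log p$. By Lemma \ref{paths}, the path from any index to its root has product at least $\kappa^N$. So an index $i$ of depth $d$ with root $j$ satisfies
$$\pi_i\le k^d\kappa^{-N}\pi_j.$$
We may assume that $\beta:=\pi_\sigma/\pi_\tau\ge1$. Sum the last inequality over $i$. With the single root $\tau$ we get
$$1\le\kappa^{-N}\pi_\tau(1+k+\cdots+k^{n-1})=\kappa^{-N}\pi_\tau(1+kN_{n-1}).$$
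With the two roots $\sigma$ and $\tau$ we get
$$1\le\kappa^{-N}\bigl(\pi_\tau+\pi_\sigma(1+k+\cdots+k^{n-2})\bigr)=\kappa^{-N}\pi_\tau(1+\beta N_{n-1}).$$
Consequently,
$$\pi_\sigma^{-1}+\pi_\tau^{-1}\le\kappa^{-N}\Bigl(1+\frac1\beta\Bigr)\bigl(1+\min\{\beta,k\}N_{n-1}\bigr).$$
The right-hand side decreases in $\beta$ for $\beta\ge k$. It is nondecreasing on $[1,k]$, because $1/\beta+\beta N_{n-1}$ is. Its value at $\beta=k$ is $\kappa^{-N}(1+1/k)N$, which proves (b).
\end{proof}

\section{Strong convexity of the dominant eigenvalue}

We now state the main result. For an essentially nonnegative tensor $\cA$ and real diagonal tensors $\cC$ and $\cD$, let $\Gamma_t$ be the gap (\ref{gap}), and put
\begin{align*}
\omega&=\max_i(\cD-\cC)_{i\cdots i}-\min_i(\cD-\cC)_{i\cdots i},\\
\Delta&=\max_i\max\bigl\{\lambda(\cA+\cC)-(\cA+\cC)_{i\cdots i},\ \lambda(\cA+\cD)-(\cA+\cD)_{i\cdots i}\bigr\}.
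\end{align*}
Note that $\omega=0$ exactly when $\cD-\cC$ is a multiple of $\cI$.

\begin{Theorem}\label{main}
Let $\cA$ be an essentially nonnegative tensor of order $m\ge2$ and dimension $n\ge2$, let $a>0$, and let $Z_a$ be the pattern of off-diagonal positions with $A_e\ge a$. Let $\cC$ and $\cD$ be diagonal tensors and let $t\in[0,1]$.
\begin{itemize}
\item[(a)] If $Z_a$ is irreducible, then
\begin{equation}\label{maina}
\Gamma_t\ge\frac{t(1-t)}{4n}\left(\frac a\Delta\right)^{2(n-1)}\frac{\omega^2}\Delta.
\end{equation}
\item[(b)] If $m\ge3$ and $Z_a$ is weakly irreducible, then
\begin{equation}\label{mainb}
\Gamma_t\ge\frac{(m-1)\,t(1-t)}{2mN}\left(\frac a\Delta\right)^{N}\frac{\omega^2}\Delta.
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
We may assume that $\omega>0$. Put $\cA(\theta)=\cA+\theta\cC+(1-\theta)\cD$, $\psi(\theta)=\lambda(\cA(\theta))$ and $f_i=(\cC-\cD)_{i\cdots i}$. By (\ref{hess}), $\psi$ is convex. Hence each $\delta_i(\theta)=\psi(\theta)-A_{i\cdots i}(\theta)$ is convex, and so $\delta_i(\theta)\le\Delta$ on $[0,1]$.

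Choose $\sigma$ and $\tau$ with $f_\sigma-f_\tau=\omega$. By (\ref{hess}) and the Cauchy--Schwarz inequality, on $[0,1]$ we have
$$\psi''\ge\frac{\pi_\sigma(f_\sigma-\psi')^2+\pi_\tau(f_\tau-\psi')^2}\Delta\ge\frac{\omega^2}{\Delta\,(\pi_\sigma^{-1}+\pi_\tau^{-1})}.$$
Suppose that $\pi_\sigma^{-1}+\pi_\tau^{-1}\le B$ for all $\theta\in[0,1]$. Then $\psi(\theta)-\omega^2\theta^2/(2B\Delta)$ is convex on $[0,1]$, and therefore
\begin{equation}\label{fromB}
\Gamma_t\ge\frac{t(1-t)\,\omega^2}{2B\Delta}.
\end{equation}
Lemma \ref{weights} applies to each $\cA(\theta)$ with the same $a$ and $\Delta$. Inserting its two values of $B$ gives (\ref{maina}) and (\ref{mainb}).
\end{proof}

For a (weakly) irreducible tensor one can take $a$ to be the smallest nonzero off-diagonal entry. Thus part (a) contains the convexity theorem of \cite{ZQL} together with its equality case. Also, $\Delta$ may be replaced by any upper bound, so no eigenvalue need be known. By (\ref{CW}), one such bound is the largest off-diagonal row sum of $\cA$ plus the largest difference between two diagonal entries of $\cA+\cC$ or of $\cA+\cD$.

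To prove optimality we need one more example.

\begin{Example}\label{path}\rm
Let $0<a\le1/(2k)$ and $1\le y\le3$. Let $\cS_y$ be the symmetric tensor with entry $a$ at all permutations of $(i,i+1,\ldots,i+1)$ for $1\le i<n$, with diagonal entries $0,-1,\ldots,-1,-y$, and with zeros elsewhere. It is weakly irreducible, and $0\le\lambda(\cS_y)\le ma\le1$. For $i\ge2$ we have $\delta_i\ge1$. With $x_{n+1}=0$, the eigenvalue equation therefore gives
$$x_i^k\le ka\,x_{i-1}x_i^{k-1}+a\,x_{i+1}^k\qquad(2\le i\le n).$$
If $x_{i+1}\le x_i$, this implies $x_i\le2ka\,x_{i-1}\le x_{i-1}$. Downward induction gives $x_n\le(2ka)^{n-1}x_1$. By Lemma \ref{deriv} and (\ref{symweights}),
$$0\le-\frac{d}{dy}\lambda(\cS_y)=\pi_n\le(2ka)^{m(n-1)}.$$
Taking $\cA+\cC=\cS_1$ and $\cA+\cD=\cS_3$, we get
\begin{equation}\label{pathgap}
\omega=2,\qquad3\le\Delta\le4,\qquad\Gamma_{1/2}\le(2ka)^{m(n-1)}.
\end{equation}
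\end{Example}

\begin{Theorem}\label{sharp}
Fix $n\ge2$ and $m\ge2$, with $m\ge3$ in case (b). In each of (\ref{maina}) and (\ref{mainb}), the numerical constant cannot be increased, whatever exponent of $a/\Delta$ is used. The exponent cannot be decreased, whatever positive constant depending on $m$ and $n$ is used.
\end{Theorem}
\begin{proof}
We begin with the constants. Let $\cA$ be weakly irreducible, with zero diagonal and with exactly one nonzero entry in each row, equal to $1$. Then $\lambda(\cA)=1$ and all $\delta_i=1$. Let $\cF$ be diagonal with entries $f_i$ such that $\sum_i\pi_if_i=0$ and $\max_if_i-\min_if_i=1$. Take $a=1$, $\cC=\eta\cF$ and $\cD=-\eta\cF$, and let $\eta\downarrow0$. Then $\omega=2\eta$ and $\Delta\to1$, and the equality case of (\ref{hess}) gives
$$\Gamma_{1/2}=\frac{\eta^2}2\sum_i\pi_if_i^2+o(\eta^2).$$
So a bound $\Gamma_t\ge c\,t(1-t)(a/\Delta)^E\omega^2/\Delta$ forces $c\le\frac12\sum_i\pi_if_i^2$.

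For (a), put the ones at the positions $(i,i+1,\ldots,i+1)$, with indices taken modulo $n$. This pattern is irreducible, and $\pi_i=1/n$. The choice $f=(\frac12,-\frac12,0,\ldots,0)$ gives $c\le1/(4n)$. For (b), take $\cA=\cT$ from Example \ref{star}, so that $\pi_{n-1}=k/N$ and $\pi_n=1/N$. The choice $f=(0,\ldots,0,-1/m,k/m)$ gives
$$c\le\frac{k+k^2}{2m^2N}=\frac{m-1}{2mN}.$$

We turn to the exponents. For (a), let $M_y$ be the matrix of Example \ref{path} in the case of order two. Form the tensor of order $m$ with entry $(M_y)_{ij}$ at $(i,j,\ldots,j)$ and zeros elsewhere. Its pattern $Z_a$ is irreducible. The substitution $z_j=x_j^{m-1}$ shows that its dominant eigenvalue is that of $M_y$. By (\ref{pathgap}) we obtain $\omega=2$, $3\le\Delta\le4$ and $\Gamma_{1/2}\le(2a)^{2(n-1)}$. Letting $a\downarrow0$ excludes every exponent below $2(n-1)$.

For (b), take $\cA=a\cT$ with $0<a\le1$. Let $\cD_y$ be diagonal with entries $-y,\ldots,-y,0$, and put $\lambda_y=\lambda(\cA+\cD_y)$. Then $\lambda_y>0$ by (\ref{delta}), and (\ref{product}) reads
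$$\lambda_y(\lambda_y+y)^{N-1}=a^N.$$
So $\lambda_y\le a^N$ for $y\ge1$. With $\cC=\cD_1$ and $\cD=\cD_3$ we have $\omega=2$, $3\le\Delta\le4$ and $\Gamma_{1/2}\le a^N$. Letting $a\downarrow0$ excludes every exponent below $N$.
\end{proof}

The inequality $\Gamma_t\ge0$ passes to reducible tensors by continuity, as observed in \cite{ZQL}. The equality condition does not, as $\cA=0$ shows. In general it takes the following form.

\begin{Corollary}
Let $\cA$ be any essentially nonnegative tensor, let $\cC$ and $\cD$ be diagonal, and let $0<t<1$. Then $\Gamma_t\ge0$. Equality holds if and only if there is a nonempty index set $I$ such that $(\cD-\cC)_{i\cdots i}$ is constant for $i\in I$ and
$$\lambda((\cA+\cC)[I])=\lambda(\cA+\cC),\qquad\lambda((\cA+\cD)[I])=\lambda(\cA+\cD).$$
Moreover, $\Gamma_t>0$ for all $\cC,\cD$ with $\omega>0$ if and only if $\cA$ is weakly irreducible.
\end{Corollary}
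\begin{proof}
Put $\cB=\cA+t\cC+(1-t)\cD$, and choose $I$ for $\cB$ by Lemma \ref{split}. Then
\begin{align*}
\lambda(\cB)=\lambda(\cB[I])&\le t\lambda((\cA+\cC)[I])+(1-t)\lambda((\cA+\cD)[I])\\
&\le t\lambda(\cA+\cC)+(1-t)\lambda(\cA+\cD).
\end{align*}
The first inequality is trivial if $|I|=1$. Otherwise it follows from Theorem \ref{main}, and it is strict unless $\cD-\cC$ is constant on $I$. So $\Gamma_t\ge0$, and $\Gamma_t=0$ forces the stated conditions. Conversely, for a set $I$ satisfying these conditions,
$$\lambda(\cB)\ge\lambda(\cB[I])=t\lambda(\cA+\cC)+(1-t)\lambda(\cA+\cD).$$

If $\cA$ is weakly irreducible and $\omega>0$, then $\Gamma_t>0$ by Theorem \ref{main}. If it is not weakly irreducible, some nonempty proper set $K$ has no outgoing arc. Let $\cC$ have diagonal entries $y$ on $K$ and $0$ elsewhere, and let $\cD=2\cC$. For large $y$, Lemma \ref{split} shows that $I=K$ satisfies the conditions for equality, although $\omega=y>0$.
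\end{proof}

Symmetric tensors, which include the adjacency tensors of uniform hypergraphs, have an exponent that is linear in the dimension.

\begin{Proposition}
Let $\cA$ be symmetric and essentially nonnegative, and let $Z_a$ be weakly irreducible. Then, for all diagonal $\cC,\cD$ and all $t\in[0,1]$,
$$\Gamma_t\ge\frac{t(1-t)}{4n}\left(\frac a\Delta\right)^{m(n-1)}\frac{\omega^2}\Delta.$$
The exponent $m(n-1)$ cannot be decreased, whatever positive constant depending on $m$ and $n$ is used.
\end{Proposition}
\begin{proof}
Consider a tensor on the segment from $\cA+\cD$ to $\cA+\cC$, and number the indices so that its positive eigenvector satisfies $x_1\ge\cdots\ge x_n$. For $l<n$, some position of $Z_a$ contains both an index at most $l$ and an index greater than $l$. Let $j$ be its largest index. By symmetry we may take $j$ as its row, and then
$$\Delta x_j^k\ge a\,x_lx_j^{k-1}.$$
Hence $x_{l+1}\ge x_j\ge(a/\Delta)x_l$. By (\ref{symweights}), every Perron weight is at least $(a/\Delta)^{m(n-1)}/n$. The inequality now follows from (\ref{fromB}). Optimality of the exponent follows from (\ref{pathgap}) as $a\downarrow0$.
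\end{proof}

\section{Power convexity of the dominant eigenvalue}

The dominant eigenvalue is not convex in the off-diagonal entries themselves. The log convexity theorem \cite[Theorem 4.1]{ZQL} deals with them by interpolating with geometric means. In this section we show that convexity survives interpolation with the larger power means of order $1/N$, under an ordering condition. No irreducibility is needed.

\begin{Theorem}\label{power}
Let $\cF(t)$ be an essentially nonnegative tensor of order $m$ and dimension $n$ for each $t$ in an interval. Assume that
\begin{itemize}
\item[(i)] every diagonal entry of $\cF(t)$ is convex in $t$;
\item[(ii)] $F_e(t)^{1/N}$ is convex in $t$ for every off-diagonal position $e$;
\item[(iii)] $(F_e(s)-F_e(t))(F_g(s)-F_g(t))\ge0$ for all $s,t$ and all off-diagonal positions $e,g$ in different rows.
\end{itemize}
Then $\lambda(\cF(t))$ is convex in $t$. The statement is false if $N$ is replaced in (ii) by any $p$ with $0<p<N$, even when only one entry varies.
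\end{Theorem}
\begin{proof}
Fix $s$ and $t$. For $\theta\in[0,1]$, let $\cM(\theta)$ have diagonal entries $(1-\theta)F_{i\cdots i}(s)+\theta F_{i\cdots i}(t)$ and off-diagonal entries $\varphi_e(\theta)^N$, where
$$\varphi_e(\theta)=(1-\theta)F_e(s)^{1/N}+\theta F_e(t)^{1/N}.$$
By (i) and (ii), $\cF((1-\theta)s+\theta t)\le\cM(\theta)$ entrywise, with equality at $\theta=0$ and $\theta=1$. Since $\lambda$ is monotone, it suffices to show that $\lambda(\cM(\theta))$ is convex. By continuity we may add a small positive constant to every $\varphi_e$, which does not change its slope. All off-diagonal entries are then positive, and Lemma \ref{deriv} applies with
$$b_e=N\varphi_e'/\varphi_e,\qquad b_e'=-b_e^2/N.$$
Thus
$$\lambda''=\sum_e\pi_{\row(e)}q_e\bigl(\xi_e^2-b_e^2/N\bigr).$$
By (\ref{balance}) and Lemma \ref{cycles}(b), it is enough to show that $\sum_e\mu(e)(\xi_e^2-b_e^2/N)\ge0$ for $\mu=\mu_\gamma$ and every cycle $\gamma$. The positions of $\gamma$ lie in distinct rows, so (iii) gives $b_eb_g\ge0$ for $e,g\in\gamma$. Using Jensen's inequality, (\ref{mu}), this sign condition and Lemma \ref{cycles}(a) in turn, we obtain
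$$\sum_e\mu(e)\xi_e^2\ge\Bigl(\sum_e\mu(e)\xi_e\Bigr)^2=\Bigl(\sum_e\mu(e)b_e\Bigr)^2\ge\sum_e\mu(e)^2b_e^2\ge\frac1N\sum_e\mu(e)b_e^2.$$
This proves convexity.

For the last assertion, replace the entry of $\cT$ at $e_n$ by $t^p$, where $t>0$. By (\ref{product}) the dominant eigenvalue is $t^{p/N}$, which is strictly concave if $0<p<N$.
\end{proof}

Condition (iii) is automatic when the varying off-diagonal entries all lie in one row. This gives a second extension of the convexity theorem of \cite{ZQL}.

\begin{Corollary}
Fix the off-diagonal entries of an essentially nonnegative tensor outside one row. Then its dominant eigenvalue is jointly convex in the $n$ diagonal entries and the $N$th roots of the off-diagonal entries of that row.
\end{Corollary}

Condition (iii) cannot be dropped, for any exponent $p>0$ in place of $N$. Let the only nonzero entries be $t^p$ at $(1,2,\ldots,2)$ and $(1-t)^p$ at $(2,1,\ldots,1)$. The dominant eigenvalue is $(t(1-t))^{p/2}$, which is not convex on $[0,1]$. Theorem \ref{power} therefore complements the log convexity theorem and does not replace it.

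For matrices with one varying entry, the exponent $N=n$ is closely related to the theorem of Aldous and Shepp \cite{AS} that a phase-type distribution of order $n$ has squared coefficient of variation at least $1/n$. The use of a sum of squared increments in the proof is in the spirit of their argument.

\section{An error bound for calculating the dominant eigenvalue}

To handle reducible tensors, Algorithm 5.1 of \cite{ZQL} computes $\lambda(\cA+\varepsilon\cJ)$ in place of $\lambda(\cA)$, where every entry of $\cJ$ equals $1$. Theorem \ref{power} determines the worst-case order of the resulting error. For matrices, the exponent $1/n$ is familiar from general eigenvalue perturbation theory \cite{Elsner}.

\begin{Theorem}\label{error}
Let $\cA$ be essentially nonnegative and let $\cE$ be nonnegative, both of order $m$ and dimension $n$. For $0\le\varepsilon\le1$,
\begin{equation}\label{holder}
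0\le\lambda(\cA+\varepsilon\cE)-\lambda(\cA)\le\varepsilon^{1/N}\bigl(\lambda(\cA+\cE)-\lambda(\cA)\bigr).
\end{equation}
In particular, if $R$ is the largest off-diagonal row sum of $\cA$, then
\begin{equation}\label{alg}
0\le\lambda(\cA+\varepsilon\cJ)-\lambda(\cA)\le(R+n^{m-1})\,\varepsilon^{1/N}.
\end{equation}
For every $m$ and $n$, the exponent $1/N$ cannot be increased in either bound.
\end{Theorem}
\begin{proof}
Put $\cF(t)=\cA+t^N\cE$ for $t\in[0,1]$. All entries are convex and nondecreasing in $t$. For off-diagonal $e$, the function $F_e(t)^{1/N}$ is the $\ell^N$ norm of $(A_e^{1/N},tE_e^{1/N})$, and so it is convex. Theorem \ref{power} gives
$$\lambda(\cF(t))\le(1-t)\lambda(\cA)+t\lambda(\cA+\cE).$$
Taking $t=\varepsilon^{1/N}$ proves the upper bound in (\ref{holder}), and the lower bound is monotonicity. By (\ref{CW}), $\lambda(\cA+\cJ)\le\max_iA_{i\cdots i}+R+n^{m-1}$ and $\lambda(\cA)\ge\max_iA_{i\cdots i}$. This gives (\ref{alg}).

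Let $\cT_0$ be $\cT$ with the entry at $e_n$ set to zero, and let $\cE=\cT-\cT_0$. By (\ref{product}) and continuity, $\lambda(\cT_0+\varepsilon\cE)=\varepsilon^{1/N}$ for $\varepsilon\ge0$. So the upper bound in (\ref{holder}) is attained for every $\varepsilon$. By monotonicity, $\lambda(\cT_0+\varepsilon\cJ)-\lambda(\cT_0)\ge\varepsilon^{1/N}$.
\end{proof}

\begin{Example}\rm
Take $m=3$, $n=4$ and $\varepsilon=10^{-9}$, as in the last numerical test of \cite{ZQL}. Then $N=15$. For the tensor $\cT_0$ we have
$$\lambda(\cT_0)=0,\qquad\lambda(\cT_0+\varepsilon\cJ)\ge10^{-3/5}>0.25.$$
Hence, for tensors that are not weakly irreducible, the error of the algorithm can be far larger than $\varepsilon$. By (\ref{alg}), the choice $\varepsilon=(\eta/(R+n^{m-1}))^N$ keeps the perturbation error at most $\eta$ for any $0<\eta\le1$.
\end{Example}

\section{Conclusions}

We have strengthened the convexity of the dominant eigenvalue in the diagonal entries to strong convexity modulo multiples of the unit tensor, for all weakly irreducible essentially nonnegative tensors. The optimal exponent is $2(n-1)$ for irreducible patterns, $m(n-1)$ for symmetric tensors, and $N=1+(m-1)+\cdots+(m-1)^{n-1}$ for general weakly irreducible patterns of order $m\ge3$. The constants are optimal in the first and last cases. We have not determined the best constant for symmetric tensors. The same number $N$ is the least exponent for which convexity extends to similarly ordered off-diagonal entries, and it fixes the worst-case order of the perturbation error in the algorithm of \cite{ZQL}.

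\end{document}
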